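# Underdetermined Blind Identification From Directions Alone

Claude

*Autonomous unpublished manuscript*

***Abstract*—Geometric methods for blind source separation normalize every sample and search for the mixing matrix on the sphere. We ask whether the matrix is still determined after this step. For independent Gaussian scale mixture sources with heavier than Gaussian tails, we prove that it is. This holds for any number of sources, two or more sensors, and every mixing matrix. It needs no moments or exact zeros, and it survives unknown Gaussian noise. With two sensors, the mixing angles are exactly the points where the angular density fails to be analytic. Non-Gaussian scale mixtures that all have Gaussian tails are identified by three sensors, whereas two may fail. We also give a consistent equivariant estimator for the heavy-tailed case, and show that the median condition proposed earlier fails for three sources.**

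***Index Terms*—Blind source separation (BSS), Gaussian scale mixtures, identifiability, overcomplete independent component analysis (ICA).**

LET $\mathbf x=\mathbf A\mathbf s$ be a mixture of $n$ independent sources recorded by $m$ sensors, where $n$ may exceed $m$. Geometric and clustering methods [1]–[3] estimate the columns $\mathbf a_j$ of $\mathbf A$ from the directions of the samples. We call the law of the line $\mathbb R\mathbf x$, given $\mathbf x\neq0$, the *angular law*. It is unchanged when each sample is multiplied by a nonzero gain, even one that depends on the sample.

Theis, Puntonet, and Lang [1] sought an exact and equivariant way to read $\mathbf A$ from the angular law. They proposed that each mixing angle is the median of its receptive field. This is true for two symmetric sources [2] but false for three (Section III). The underlying question therefore remains: does the angular law determine $\mathbf A$ at all?

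The identifiability theory of overcomplete ICA [4]–[6] starts from the full law of $\mathbf x$. It uses the factorization of the characteristic function, which normalization destroys. Sparse component analysis [7] works with directions, but requires all except $m-1$ sources to vanish in each sample. Dependent variances are treated in [8] for square mixtures. Closest to our question are the theorems of Kotlarski [9], who recovers three independent variables from their ratios in known coordinates, and Letac [10], who shows that three or more independent coordinates with a uniform direction are Gaussian. Laha's example [11] shows that with two sensors, symmetry, unimodality, and heavy tails do not suffice.

We use the standard model for sparse signals. Each source is a *Gaussian scale mixture* (GSM) [12]: it is $N(0,V_j)$ given a random variance $V_j\ge0$ that is not almost surely zero. We call it *heavy* if $V_j$ is unbounded, which means $Ee^{cs_j^2}=\infty$ for all $c>0$, and *light* otherwise. Laplace, logistic, Student, and non-Gaussian symmetric stable sources are heavy. So are generalized Gaussians of exponent below two and symmetrized gamma sources of shape at most one. Bernoulli–Gaussian sources are light.

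Our main result (Theorem 2.4 and Corollary 2.5) is that the angular law determines $n$ and $\mathbf A$, up to scaling and permutation, in two cases:

- all sources are heavy and $m\ge2$;
- all sources are light and non-Gaussian, and $m\geq3$.

The source laws are unknown, and Gaussian noise of unknown covariance may be added. To our knowledge, this is the first such theorem for underdetermined mixtures without exact sparsity.

For noiseless Laplace sources, the mixing angles show up as kinks. With noise, the angular density is infinitely differentiable, and the difficulty is cancellation: a rotation invariant mixture of very elongated Gaussians has a uniform direction. Section I shows that independence prevents such cancellation. It can be read as a nonlinear relative of Titchmarsh's convolution theorem [13]. Section II applies it to matrix recovery.

## I. Lower Bounds for Product Measures

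Besides basic potential theory, we use the Calderón–Zygmund and Morrey inequalities [14] and the Hardy–Littlewood maximal inequality.

### A. Envelopes of Subharmonic Functions

The *$C$-envelope* of a function $u$ on $\mathbb C$ is the infimum of all functions $C|\xi|^2+(\text{real affine})$ that majorize $u$. Touching by paraboloids is the Alexandrov–Bakelman–Pucci method [15], and the area bound below is a planar form of Lin's estimate [16].

*Lemma 1.1:* Let $u\not\equiv-\infty$ be subharmonic with $u\le M_0+M|\xi|^2$, and let $C>M$. Its $C$-envelope $g$ is subharmonic, satisfies $u\le g\le M_0+M|\xi|^2$, and has a $2C$-Lipschitz gradient. If $u(0)\ge-1$ and $C\ge1$, then
$$\operatorname{area}\{|\xi|\le R:\ g(\xi)\ne u(\xi)\}\le c(M_0,M,R)/C .$$

*Proof:* The function $M_0+M|\xi|^2$ is its own envelope, which gives the upper bound. The function $g-C|\xi|^2$ is the concave envelope of $u-C|\xi|^2$, which is upper semicontinuous and decreases superlinearly. By Carathéodory's theorem,
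$$g(\xi)=\max\sum_{i=1}^3\theta_i\big(u(\xi+h_i)-C|h_i|^2\big),\tag{1}$$
where $\theta_i\ge0$, $\sum\theta_i=1$, and $\sum\theta_ih_i=0$. So $g$ is a continuous supremum of subharmonic functions, hence subharmonic. Its distributional Hessian is at most $2C\mathbf I$ and has nonnegative trace, so it is at least $-2C\mathbf I$.

If $g(\xi)>u(\xi)$, then $g-C|\cdot|^2$ is affine on a segment through $\xi$. Thus $\|\nabla^2g\|\geq2C$ almost everywhere on $\{g\ne u\}$. The upper bound and $g(0)\ge-1$ bound the integrals of $|g|$ and $\Delta g$ over each disc, independently of $C$. Since $0\le\Delta g\le4C$, the interior $W^{2,2}$ estimate gives
$$\int_{|\xi|\le R}\|\nabla^2g\|^2\le c+c\int_{|\xi|\le2R}(\Delta g)^2\le c'C .$$
Divide by $4C^2$. ∎

### B. Approximate Factorization

For the rest of this section, $D\to\infty$ along a sequence. The numbers $n$, $K$, and $M\ge1$ are fixed, while measures and functions may depend on $D$. Let $\mu=\mu_1\otimes\dots\otimes\mu_n$, where $\mu_j$ is a positive measure on $[-K,K]$ with mass in $[1/2,1]$. Put
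$$L_j(\xi)=\int e^{D\xi y}d\mu_j(y),\qquad u_j=D^{-1}\log|L_j| .$$
Then $u_j$ is subharmonic, is convex on $\mathbb R$, and satisfies $u_j(\xi)\le u_j(\operatorname{Re}\xi)$. We assume
$$u_j(\xi)\le M(1+\xi^2)\qquad(\xi\in\mathbb R).\tag{2}$$
Let $G(\lambda,y)$ be holomorphic on domains exhausting $\mathbb C\times\mathbb C^n$, with $G\to0$ locally uniformly. With the bilinear dot product, set
$$\mathcal L(\lambda,\xi)=\int e^{D(\xi\cdot y+G(\lambda,y))}d\mu(y).$$
The perturbation cannot be dropped, since $DG$ may be large.

Fix $C>M$. Let $g_j$ be the $C$-envelope of $u_j$, and let $v_j=2\partial g_j$, so that $dg_j=\operatorname{Re}(v_j\,d\xi)$. By Lemma 1.1, $v_j$ is $2C$-Lipschitz, and $g_j,v_j$ are locally bounded uniformly in $D$. On any bounded set of $(\lambda,\xi)$ and for large $D$, the contraction principle solves
$$\xi^*=\xi+\nabla_yG(\lambda,y^*),\qquad y_j^*=v_j(\xi_j^*).$$
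Both $\xi^*-\xi$ and its Lipschitz constant are $o(1)$. Define
$$\Theta=G(\lambda,y^*)-(\xi^*-\xi)\cdot y^*,\qquad \Phi=\operatorname{Re}\Theta+\sum_j g_j(\xi_j^*).$$
Then $\Theta=o(1)$, and along Lipschitz paths
$$d\Theta=G_\lambda\,d\lambda-y^*\cdot d(\xi^*-\xi),\qquad d\Phi=\operatorname{Re}(G_\lambda\,d\lambda+y^*\cdot d\xi).\tag{3}$$
The next lemma is a form of complex stationary phase.

*Lemma 1.2:* Uniformly on bounded sets,
$$\mathcal L(\lambda,\xi)=e^{D\Theta}\prod_jL_j(\xi_j^*)+o(e^{D\Phi}).$$
In particular, $|\mathcal L|\le2e^{D\Phi}$ for large $D$.

*Proof:* We have $\xi\cdot y+G=\xi^*\cdot y+\Theta+G_2(y-y^*)$, where $|G_2(h)|\le o(1)\|h\|_\infty^2$ on bounded sets. Put
$$m_{j,p}=e^{-Dg_j(\xi_j^*)}\int(y-y_j^*)^pe^{D\xi_j^*y}d\mu_j(y).$$
Since $u_j(\xi_j^*+h)\le g_j(\xi_j^*)+\operatorname{Re}(y_j^*h)+C|h|^2$,
$$\Big|\sum_pm_{j,p}(Dh)^p/p!\Big|\le e^{CD|h|^2}.$$
Hence $|m_{j,0}|\le1$, and Cauchy's estimate at $|h|^2=p/D$ gives $|m_{j,p}|\le(e^C\sqrt{p/D})^p$. For $p\ge D$, the bounded support gives $|m_{j,p}|\le c^p$. So for a multi-index $p\neq0$ and $t=\min(1,\sqrt{|p|/D})$,
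$$\prod_j|m_{j,p_j}|\le(c_1t)^{|p|}.$$

Fix a large $r$ and expand $e^{DG_2}$ in its Taylor series, which converges uniformly on the relevant support. Use Cauchy's estimate on the polydisc of radius $rt$. As $Dt^2\le|p|$, the coefficient of $h^p$ is at most $(2/(rt))^{|p|}$ for large $D$, uniformly in $p$. The constant term yields the stated product. The remaining terms contribute at most $e^{D\Phi}\sum_{p\ne0}(2c_1/r)^{|p|}$, and $r$ is arbitrary. ∎

### C. Two Noncancellation Results

*Lemma 1.3:* Suppose that each $\mu_j$ is supported in $[0,1]$ and $u_j(-1)\to0$. Fix $c\in\mathbb C^n$ and a closed disc $\mathcal D$ on which $\operatorname{Re}(\lambda c_j)>0$ for all $j$. Then
$$\sup_{\lambda\in\mathcal D}|\mathcal L(\lambda,-\lambda c)|\ge e^{-o(D)} .$$

*Proof:* On the left half-plane, $u_j\le0$. The submean inequality, after a conformal map to a disc centered at the image of $-1$, shows that $u_j\to0$ there in $L^1_{\rm loc}$. Each map $\lambda\mapsto\xi_j^*$ has a $2/|c_j|$-Lipschitz inverse for large $D$. If $C$ is large, Lemma 1.1 therefore provides $\lambda\in\mathcal D$ with $g_j(\xi_j^*)=u_j(\xi_j^*)\ge-o(1)$ for all $j$. Apply Lemma 1.2. ∎

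The second result allows a quadratic coupling that is not small. Put $T=y_2+\dots+y_n$ and
$$I(\lambda)=\int e^{D(\lambda(y_1-T)+T^2/2+G(\lambda,y))}d\mu(y).$$

*Lemma 1.4:* Let $n\geq2$, and suppose that for a fixed $\sigma\in(0,1)$,
$$\sum_{j\ge2}u_j(\xi)\le M+\sigma\xi^2/2\qquad(\xi\in\mathbb R).\tag{4}$$
There is $R=R(n,M,\sigma)$, independent of $K$, such that $\sup_{|\lambda|\le R}|I(\lambda)|\ge e^{-RD}$ along a subsequence.

*Proof:* Take $\xi=(\lambda,\tau,\dots,\tau)$, and regard $\mathcal L,\Theta,\Phi,\xi^*,y^*$ as functions of $(\lambda,\tau)$. A Gaussian integral over any horizontal line gives
$$I(\lambda)=\sqrt{D/2\pi}\int e^{-D(\tau+\lambda)^2/2}\mathcal L(\lambda,\tau)\,d\tau .\tag{5}$$
We construct a dominant saddle point at which every $u_j$ touches its envelope. Fix $\sigma<\sigma_1<\sigma_2<\sigma_3<1$ and $\theta\in(0,1)$ with $\sigma/(1-\theta)<\sigma_1$. Take $C\ge M/\theta$. By (1), (2), and convexity,
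$$g_j(\tau)\le\sup_h\big(u_j(\tau+h)-C|h|^2\big)\le(1-\theta)u_j\Big(\frac{\operatorname{Re}\tau}{1-\theta}\Big)+\theta M .$$
Consequently,
$$\sum_{j\ge2}g_j(\tau)\le nM+\frac{\sigma|\tau|^2}{2(1-\theta)}.\tag{6}$$

*Step 1: Saddle points.* The function $X(\lambda,\tau)=\sum_{j\ge2}y_j^*$ has Lipschitz constant $O(1)$ in $\tau$ and $o(1)$ in $\lambda$. Let $R_2$ be a large constant, chosen in Step 4. For $|\tau|\le R_2+1$, contraction gives an $O(1)$-Lipschitz solution $\lambda(\tau)$ of
$$\lambda+\tau=X(\lambda,\tau).$$
For $j\ge2$, let $h_j(\tau)$ be $\xi_j^*(\lambda(\tau),\tau)-\tau$ times a fixed cutoff that equals one on $|\tau|\le R_2$. Set
$$W(\tau)=\sum_{j\ge2}v_j(\tau+h_j(\tau))\qquad(\tau\in\mathbb C).$$
Then $W(\tau)=\lambda(\tau)+\tau$ for $|\tau|\le R_2$. The $h_j$ and their Lipschitz constants are $o(1)$, so
$$\bar\partial W=\tfrac12\sum_{j\ge2}(\Delta g_j)(\tau+h_j)+\psi,$$
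where $\psi$ is supported in a fixed disc and $\|\psi\|_\infty=o(1)$.

Let $\Psi$ be the Cauchy transform solving $\bar\partial\Psi=\psi$. Both $\|\Psi\|_\infty$ and $\|\nabla\Psi\|_4$ are $o(1)$. By Morrey's inequality and the maximal inequality for $|\nabla\Psi|^4$, every $\tau$ outside a set of area $o(1)$ satisfies
$$|\Psi(\tau')-\Psi(\tau)|\le o(1)|\tau'-\tau|\quad\text{for all }\tau'.\tag{7}$$
Since $\bar\partial(W-\Psi)$ is real and nonnegative, $W-\Psi=2\partial U$ for a real $C^1$ subharmonic function $U$. Normalize it by $U(0)=\sum_{j\ge2}g_j(0)\ge-n$. The gradient of $U-\sum_{j\geq2} g_j$ is uniformly $o(1)$, so (6) gives $U\le nM+1+\sigma_1|\tau|^2/2$.

*Step 2: Selection.* Let $\mathcal T$ consist of the maximizers of $U(\tau)-\sigma_2|\tau|^2/2+\operatorname{Re}(\bar p\tau)$, for all $|p|\le1$. It lies in a disc $|\tau|\le R_0(n,M,\sigma)$. Let $\Gamma$ be the $(\sigma_2/2)$-envelope of $U$. On $\mathcal T$ we have $\nabla\Gamma=\nabla U=\sigma_2\tau-p$. The $2$-Lipschitz map $\sigma_2\tau-\nabla\Gamma$ thus sends $\mathcal T$ onto the unit disc, so $\operatorname{area}\mathcal T\ge\pi/4$.

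Remove from $\mathcal T$ the points violating (7). On the remaining set,
$$\lambda(\tau)=2\partial\Gamma(\tau)-\tau+\Psi(\tau),$$
and $2\partial\Gamma$ is $\sigma_2$-Lipschitz. Hence each of the $n$ maps $\tau\mapsto\xi_j^*(\lambda(\tau),\tau)$ has a $2/(1-\sigma_2)$-Lipschitz inverse on this set. Their values have modulus at most $2R_0+3$.

Now use Lemma 1.1 and the local $L^1$ bounds on $u_j$. For $C$ and $M_1$ large in terms of $n,M,\sigma$ only, there is a remaining point $\tau_0$ such that
$$g_j(\xi_j^0)=u_j(\xi_j^0)\ge-M_1\quad\text{for all }j .$$
Here $\lambda_0=\lambda(\tau_0)$, and $\xi^0,y^0,\Theta_0,\Phi_0$ are the values of $\xi^*,y^*,\Theta,\Phi$ at $(\lambda_0,\tau_0)$. Put $W_0=W(\tau_0)=\lambda_0+\tau_0$, so that $|W_0|\le R_0+2$.

*Step 3: The local limit.* The entire functions
$$h\mapsto e^{-\sqrt Dhy_j^0}L_j(\xi_j^0+h/\sqrt D)/L_j(\xi_j^0)$$
equal one at zero and are bounded by $e^{C|h|^2}$. Along a subsequence, they converge to entire functions $\ell_j$ with $\ell_j(0)=1$.

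For real $t,s$, let $\lambda=\lambda_0+t/\sqrt D$ and $\tau=\tau_0+s/\sqrt D$. Define
$$b=y_1^0+G_\lambda(\lambda_0,y^0),\qquad N_0=e^{D\Theta_0}\prod_jL_j(\xi_j^0),$$
$$J(t,s)=N_0^{-1}e^{-\sqrt D(tb+sW_0)}\mathcal L(\lambda,\tau).$$
Note that $|N_0|=e^{D\Phi_0}$. For fixed $t,s$, the first identity in (3) gives
$$D(\Theta-\Theta_0)+Dy^0\cdot(\xi^*-\xi^0)=\sqrt D(tb+sW_0)+o(1).$$
Also, $\sqrt D(\xi^*-\xi^0)\to(t,s,\dots,s)$. By Lemma 1.2,
$$J(t,s)\to\ell_1(t)\ell(s),\qquad \ell=\prod_{j\ge2}\ell_j .$$

For real $x$ with $|\tau_0+x|\le R_2$, (7) and the Lipschitz bounds yield
$$X(\lambda,\tau_0+x)=2\partial U(\tau_0+x)+\Psi(\tau_0)+o(1)(|x|+|t|/\sqrt D).$$
As $\tau_0\in\mathcal T$, we also have $U(\tau_0+x)\le U(\tau_0)+x\operatorname{Re}2\partial U(\tau_0)+\sigma_2x^2/2$. Integrate the second identity in (3), first in $\lambda$ and then in $\tau$. For fixed $t$ and $|\tau|\le R_2$, this gives
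$$|J(t,s)|\le c_te^{\sigma_3s^2/2}.\tag{8}$$

*Step 4: Integration.* On the horizontal line through $\tau_0$, (5) becomes
$$I(\lambda)=\frac{N_0e^{-DW_0^2/2+\sqrt Dt(b-W_0)}}{\sqrt{2\pi}}\int e^{-(t+s)^2/2}J(t,s)\,ds .$$
The prefactor has modulus at least $e^{-R'D}$, with $R'=R'(n,M,\sigma)$. We always have $|\mathcal L|\le e^{D(K|\lambda|+nK|\operatorname{Re}\tau|+1)}$. So we can choose $R_2$, depending on $K$, such that $|\tau|>R_2$ contributes at most $e^{-(R'+1)D}$ to (5). This choice does not affect $C$, $M_1$, or $R'$.

By (8), the last integral converges to
$$\ell_1(t)e^{-t^2/2}\int e^{-ts}e^{-s^2/2}\ell(s)\,ds .$$
The Laplace transform is injective, so this is a product of nonzero entire functions of $t$. Choose a real $t$ where it does not vanish. ∎

## II. Matrix Recovery From the Angular Law

Given the variances, $\mathbf x$ is centered Gaussian with covariance
$$\Sigma=\sum_jV_j\mathbf a_j\mathbf a_j^\top,\qquad V_1,\dots,V_n\text{ independent}.\tag{9}$$
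Zero columns are always discarded. For any random positive semidefinite matrix $\Sigma$, let $\operatorname{cone}(\Sigma)$ be the smallest closed convex cone that contains it almost surely.

Let $l_j$ and $r_j$ be the essential infimum and supremum of $V_j$, and put
$$\mathcal Z=\Big\{\sum_jv_j\mathbf a_j\mathbf a_j^\top:\ l_j\le v_j\le r_j\Big\}.$$
A *corner* of $\mathcal Z$ is obtained by taking each $v_j$ to be a finite endpoint. By independence, the cone of (9) is generated by the corners and by the matrices $\mathbf a_j\mathbf a_j^\top$ of the heavy sources.

### A. Two Sensors

*1) Slopes:* If $\mathbf x\sim N(0,\Sigma)$ with $\Sigma\ne0$, then $x_2/x_1$ is Cauchy, possibly degenerate, with complex parameter
$$\zeta(\Sigma)=\frac{\Sigma_{12}+i\sqrt{\det\Sigma}}{\Sigma_{11}},\qquad|\zeta|^2=\frac{\Sigma_{22}}{\Sigma_{11}} .$$
We set $\zeta=\infty$ if $\Sigma_{11}=0$. Let $\mathcal A$ consist of the functions holomorphic in the upper half-plane and continuous on its closure, including infinity. Cauchy laws are harmonic measures [17]. Hence, for random $\Sigma$,
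$$E[f(x_2/x_1)\mid\mathbf x\ne0]=E[f(\zeta(\Sigma))\mid\Sigma\ne0]\qquad(f\in\mathcal A).\tag{10}$$

*2) Extreme Rays of Rank One:* Suprema below are taken in the closed upper half-plane.

*Lemma 2.1:* Let $\Sigma$ be a $2\times2$ matrix of the form (9). Suppose that there are $c_0,C_0>0$ with
$$|E[f(\zeta);\Sigma\ne0]|\le C_0\sup_{|z|\ge c_0}|f(z)|\qquad(f\in\mathcal A).\tag{11}$$
Then $\mathbf e_1\mathbf e_1^\top\notin\operatorname{cone}(\Sigma)$.

*Proof:* Suppose otherwise. Merge the columns parallel to $\mathbf e_1$ and rescale, so that $\mathbf a_1=\mathbf e_1$ and $\mathbf a_j=(d_j,1)^\top$ for $j\ge2$. Then
$$\Sigma=\begin{pmatrix}V_1+\gamma&\beta\\ \beta&\alpha\end{pmatrix},\qquad(\alpha,\beta,\gamma)=\sum_{j\ge2}V_j(1,d_j,d_j^2).$$
On $\{\Sigma\ne0\}$, put $\rho=\sqrt{\alpha/V_1}\in[0,\infty]$. Its essential infimum is zero, since otherwise $\Sigma_{11}\le c\Sigma_{22}$ on the cone.

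Let $\varphi(z)=z/(z+i)$, so that $\operatorname{Re}\varphi=(|z|^2+\operatorname{Im}z)/|z+i|^2$. As $|\beta|,\gamma\le c\alpha$, we have
$$\varphi(\zeta)=\rho(1+O(\rho))\ \ (\rho\to0),\qquad\operatorname{Re}\varphi(\zeta)\ge c_1\min(\rho,1).\tag{12}$$

*Case 1: $E[e^{\theta/\rho};\Sigma\neq0]=\infty$ for all $\theta>0$.* We can choose $\theta\to0$ and $\varepsilon\le\theta^2$ such that $P(\rho\le\varepsilon)\ge e^{-D}$, where $D=\theta/\varepsilon\to\infty$. Take $f=e^{-D\varphi/\varepsilon}$. On $\{\rho\le3\varepsilon/c_1\}$, the argument of $f(\zeta)$ is $O(\theta)$, so this event contributes at least $e^{-2D}/2$ to the real part of the expectation. Elsewhere $|f(\zeta)|\le e^{-3D}$. The right side of (11) is $O(e^{-cD/\varepsilon})$, a contradiction.

*Case 2: the expectation is finite for some $\theta>0$.* Then $P(V_1>0,\alpha=0)=0$, so $\alpha>0$ almost surely by independence. We test (11) with high complex powers of $1/\varphi$.

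*Step 1: Choice of the power.* For $k>0$, put
$$\Lambda_1(k)=\log EV_1^k,\qquad\Lambda_2(k)=\log E\alpha^{-k},\qquad\Lambda=\Lambda_1+\Lambda_2=\log E\rho^{-2k}.$$
These functions are finite, smooth, and convex. We have $\Lambda(k)/k\to\infty$ and $\Lambda(k)=O(k\log k)$. Hence $\Lambda'(k)\to\infty$ and $\Lambda'(k)=O(\log k)$.

It follows that $\Lambda'(8k_1)-\Lambda'(k_1)$ is bounded along some sequence $k_1\to\infty$. The maximal inequality for $\Lambda''$ gives a constant $S>0$ and points $k\in[2k_1,4k_1]$ such that $|\Lambda'(k+h)-\Lambda'(k)|\le S|h|/k$ for $|h|\le k/2$. For these $k$ and each $F\in\{\Lambda,\Lambda_1,\Lambda_2\}$,
$$F(k+h)\le F(k)+hF'(k)+\frac{Sh^2}{2k}\qquad(|h|\le k/2).\tag{13}$$
Multiply all variances by a common constant, depending on $k$, so that $\Lambda_2'(k)=0$. This preserves $\zeta$, $\Lambda$, and (13). Set
$$\varepsilon=e^{-\Lambda'(k)/2},\quad\omega=e^{-\Lambda(k/2)/k},\quad\eta=\max(\varepsilon,\omega,1/k)^{1/4},\quad D=k\eta^2 .$$
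Then $\eta\to0$, $\varepsilon/\eta^2\to0$, $D\to\infty$, and $D=o(k)$.

*Step 2: Tilting.* Let $P^\sharp$ and $P^\flat$ be the probability measures with densities $(V_1/\alpha)^ke^{-\Lambda(k)}$ and $V_1^ke^{-k(\alpha-1)}/Z$. Under $P^\flat$, the variances remain independent. Under $P^\sharp$, $\log\alpha$ has mean zero and variance at most $S/k$. Therefore
$$Ze^{-\Lambda(k)}=E^\sharp e^{-k(\alpha-1-\log\alpha)}\in[c,1].\tag{14}$$

Put $T=(\alpha-1)/\eta$. For real $\xi$ with $\eta|\xi|$ small, let $t=k(1-\eta\xi)$ and $q=k+(t-k)/(1+S)$. From $\alpha^qe^{-t\alpha}\le(q/t)^qe^{-q}$ and (13),
$$\log Ee^{-t(\alpha-1)}\le\Lambda_2(q)+q\log\frac qt-q+t\le\Lambda_2(k)+\Big(\frac S{1+S}+O(\eta|\xi|)\Big)\frac{D\xi^2}2 .$$
Together with (14), this gives constants $\sigma<1$ and $c_2\in(0,1/2)$ such that
$$D^{-1}\log E^\flat e^{D\xi T}\le\sigma\xi^2/2+o(1)\qquad(|\xi|\le c_2/\eta).\tag{15}$$
In particular, $|E^\flat T|\le1$ by Jensen's inequality.

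Define
$$Y_1=\frac{\log V_1-\Lambda'(k)}\eta,\qquad Y_j=\frac{V_j-E^\flat V_j}\eta\ \ (j\ge3),\qquad Y_2=T-\sum_{j\ge3}Y_j .$$
Each $Y_j$ depends only on $V_j$. By Jensen's inequality, $D^{-1}\log E^\flat e^{D\xi Y_j}$ is nonnegative for $j\ge3$ and at least $-|\xi|$ for $j=2$. These functions sum to the left side of (15). Using (13) for $j=1$, we see that all $n$ of them are at most $M(1+\xi^2)$ for $|\xi|\le c_2/\eta$, where $M=S+2$. Thus, for fixed $K$,
$$P^\flat(|Y_j|>K)\le2e^{D(M-K^2/(4M))}.\tag{16}$$

Let $\mu_j$ be the $P^\flat$-law of $Y_j$ restricted to $[-K,K]$, with $K$ large. For $|\xi|>c_2/\eta$, we have $u_j(\xi)\le K|\xi|=o(1)\xi^2$. So (2) and (4) hold on all of $\mathbb R$. Let $R$ be the constant of Lemma 1.4.

*Step 3: The main term.* For $|\lambda|\le R$, put
$$\kappa=k(1+\eta\lambda),\qquad k'=\operatorname{Re}\kappa,\qquad\mathcal M=e^{\Lambda(k)+(k'-k)\Lambda'(k)} .$$
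Take $f=\varphi^{-2\kappa}$, with the principal branch. Apply (11) to $f(z+ih)$ and let $h\downarrow0$. Dominated convergence applies because $|1/\varphi(z+ih)|\le1+1/|z|$ and $1/|\zeta|$ has all moments. We obtain
$$|Ef(\zeta)|\le e^{O(k)}.\tag{17}$$

Let $\Omega=\{\max_j|Y_j|\le K\}$. In terms of $y=Y$, we have $V_1=\varepsilon^{-2}e^{\eta y_1}$, and each other $V_j$ is $\eta y_j$ plus a bounded constant. The formula for $\zeta$ gives $\varphi(\zeta)^{-2}=(V_1/\alpha)e^{O(\varepsilon)}$. The error term is holomorphic in $y$ and uniform on bounded subsets of $\mathbb C^n$. Moreover,
$$k(\alpha-1)-\kappa\log\alpha=D\big(-\lambda T+T^2/2+O(\eta)\big).$$
Hence
$$E[f(\zeta);\Omega]=Ze^{(\kappa-k)\Lambda'(k)}I(\lambda),\qquad G=O(\eta+\varepsilon/\eta^2)\to0 .$$
By Lemma 1.4 and (14), along a subsequence there is $|\lambda|\le R$ with
$$|E[f(\zeta);\Omega]|\ge c\,\mathcal Me^{-RD}.\tag{18}$$

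*Step 4: The other terms.* By (13) and Lyapunov's inequality,
$$\mathcal M\ge e^{\Lambda(k')-O(D)}\ge\omega^{-2k'}e^{-O(D)}.$$
On $\{\rho>\eta^2\}$, (12) gives $|f(\zeta)|\le e^{O(k)}\eta^{-4k'}\le e^{O(k)}\omega^{-k'}$. Since $\omega\to0$, both this bound and (17) are eventually below $\mathcal Me^{-k}$.

On $\{\rho\le\eta^2\}$, (12) gives $|f(\zeta)|\le\rho^{-2k'}e^{cD}$. By the Cauchy–Schwarz inequality and (13),
$$E[|f(\zeta)|;\Omega^c,\rho\le\eta^2]\le\mathcal Me^{(c+SR^2)D}P^\sharp(\Omega^c)^{1/2},\tag{19}$$
where $c$ does not depend on $K$. Split according to whether $|\log\alpha|>K'\eta$. Chernoff's bound from (13), together with (14), yields
$$P^\sharp(\Omega^c)\le2e^{-K'^2D/(2S)}+e^{K'^2D}P^\flat(\Omega^c).$$
As $R$ does not depend on $K$, we can use (16) to choose $K'$ and then $K$ so that (19) is at most $\mathcal Me^{-(R+1)D}$. Now (18) contradicts (17). ∎

*3) The Covariance Cone:* Independent variances produce the smallest cone compatible with their angular law.

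*Theorem 2.2:* Let $m=2$, let $\Sigma$ have the form (9), and let $\Sigma'$ be any random positive semidefinite matrix. Suppose that neither is almost surely zero. If the two Gaussian mixtures have the same angular law, then
$$\operatorname{cone}(\Sigma)\subseteq\operatorname{cone}(\Sigma').$$

*Proof:* Suppose not, and consider the trace-one sections of the two cones. The first is a polygon. An open set of linear functionals has a smaller minimum on it than on the second. Choose a generic one and subtract a multiple of the trace. We obtain a functional $F$ with these properties:

- $F>0$ on $\operatorname{cone}(\Sigma')\setminus\{0\}$;
- $F\ge0$ on $\operatorname{cone}(\Sigma)$, with equality exactly on one extreme ray $\mathbb R_+\Sigma_0$;
- $F_j=F(\mathbf a_j\mathbf a_j^\top)\ne0$ unless $\mathbf a_j\mathbf a_j^\top$ lies on that ray.

If $\Sigma_0$ has rank one, choose coordinates with $\Sigma_0=\mathbf e_1\mathbf e_1^\top$. As $\Sigma_0\notin\operatorname{cone}(\Sigma')$, compactness gives $|\zeta(\Sigma')|\ge c_0>0$. Then (10) implies (11), contrary to Lemma 2.1.

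If $\Sigma_0$ has rank two, we may take it to be a corner, with coefficients $v_j$. The variables $\delta_j=|V_j-v_j|$ are independent and have zero in their supports. Since $\Sigma_0$ minimizes $F$ on $\mathcal Z$, we have $F(\Sigma)=\sum_j|F_j|\delta_j$. Change coordinates and rescale $F$ so that $\Sigma_0=\mathbf I$ and $F(\Sigma)=\Sigma_{11}-\Sigma_{22}$. Put
$$w=\frac{1+i\zeta}{1-i\zeta}=\frac{\Sigma_{11}-\Sigma_{22}+2i\Sigma_{12}}{\operatorname{tr}\Sigma+2\sqrt{\det\Sigma}} .$$
Near $\delta=0$, the function $w=c\cdot\delta+O(|\delta|^2)$ is holomorphic, with $\operatorname{Re}c_j=|F_j|/4>0$. On $\{\Sigma\ne0\}$, both $\operatorname{Re}w$ and $|w|$ are comparable to $\min(1,|\delta|)$. So there are $c_3>0$ and a disc $\mathcal D$ around one on which $\operatorname{Re}(\lambda c_j)>0$ and
$$\operatorname{Re}(\lambda w(\Sigma))\ge c_3\min(1,|\delta|),\qquad\operatorname{Re}(\lambda w(\Sigma'))\ge c_3 .$$
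Apply (10) to $f=e^{-D\lambda w/\eta}$ for both mixtures. For small $\eta$ and all $\lambda\in\mathcal D$,
$$|E[e^{-D\lambda w/\eta};\ \max_j\delta_j\le\eta]|\le2e^{-c_3D}.\tag{20}$$

Let $\mu_j$ be the law of $\delta_j/\eta$ given $\delta_j\le\eta$. Let $\eta\to0$, and let $D$ grow so fast that $P(\max_j\delta_j\le\eta)=e^{-o(D)}$ and $u_j(-1)\to0$. This is possible because zero is in each support. The left side of (20) is then $e^{-o(D)}|\mathcal L(\lambda,-\lambda c)|$, with $G=O(\eta)$. This contradicts Lemma 1.3. ∎

The following exact description of the mixing angles replaces the median condition.

*Corollary 2.3:* For $m=2$, the angular law of (9) has a real-analytic density near the line $\mathbb R\mathbf a$ if and only if $\mathbf a\mathbf a^\top\notin\operatorname{cone}(\Sigma)$. If all sources are heavy, the singular directions are exactly the columns of $\mathbf A$. This remains true after adding independent centered Gaussian noise with positive definite covariance.

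*Proof:* Take $\mathbf a=\mathbf e_1$. If $\mathbf a\mathbf a^\top$ is outside the cone, then $|\zeta|\ge c_0$. The degenerate Cauchy laws then put no mass near zero. The other Cauchy densities extend holomorphically, with a common bound, to $|z|<c_0/2$, and so does their mixture.

Conversely, suppose that the slope has an analytic density near zero. In the integral on the left of (10), replace a short segment $[-c_0,c_0]$ by the upper semicircle. This gives (11), so Lemma 2.1 applies.

Finally, a rank-one element of the cone must be a multiple of a generator. Without noise, it is thus a multiple of some $\mathbf a_j\mathbf a_j^\top$. Noise amounts to two more Gaussian sources, which make every corner positive definite. ∎

### B. Any Number of Sensors

The next theorem is an analogue, for directions, of the identifiability theorem of Kagan, Linnik, and Rao [4].

*Theorem 2.4:* Let $m\ge2$, and let $\mathbf s$ and $\mathbf s'$ each consist of finitely many independent GSM sources. Suppose that $\mathbf A\mathbf s$ and $\mathbf B\mathbf s'$ have the same angular law. Then $\mathbf a_j$ is parallel to a column of $\mathbf B$ in each of the following cases:

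1. $s_j$ is heavy;
2. $s_j$ is non-Gaussian, all components of $\mathbf s$ are light, and $\operatorname{rank}\mathbf A\ge3$.

In case 1, the variances of $\mathbf s'$ may even be arbitrarily dependent.

*Proof:* Suppose that $\mathbf a=\mathbf a_j$ is parallel to no column $\mathbf b_k$, and put $H=\mathbf a^\perp$. Choose $\mathbf q\in H$ with all $\mathbf q^\top\mathbf b_k\ne0$, and $\mathbf p$ with $\mathbf p^\top\mathbf a\ne0$. Project both mixtures by $\mathbf x\mapsto(\mathbf p^\top\mathbf x,\mathbf q^\top\mathbf x)$. Their angular laws still agree.

In case 1, the projected cone of the first model contains $\mathbf e_1\mathbf e_1^\top$. That of the second does not, since every projected $\mathbf b_k$ has a nonzero second entry. This contradicts Theorem 2.2.

In case 2, put $\Sigma_-=\sum_i l_i\mathbf a_i\mathbf a_i^\top$ and $\Sigma_+=\sum_i r_i\mathbf a_i\mathbf a_i^\top$. We have $l_j<r_j$. If $\Sigma_-H=0$, then $\mathcal Z$ contains a positive multiple of $\mathbf a\mathbf a^\top$, and the preceding argument applies. So assume that $H_0=H\cap\ker\Sigma_-$ is a proper subspace of $H$.

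By excluding finitely many proper subspaces of $H$, we can also arrange that $\mathbf q\notin H_0$, and that $\Sigma\mathbf q\in\mathbb R\mathbf b_k$ implies $\Sigma H\subseteq\mathbb R\mathbf b_k$ for every corner $\Sigma$ and every $k$. Consider the polytope and its support function
$$\Pi=\Big\{\frac{\Sigma\mathbf q}{\mathbf q^\top\Sigma\mathbf q}:\Sigma\in\mathcal Z\Big\},\qquad h=\max_{\mathbf y\in\Pi}\mathbf p^\top\mathbf y .$$
The functional $F(\Sigma)=(h\mathbf q-\mathbf p)^\top\Sigma\mathbf q$ is nonnegative on the first projected cone. It vanishes on two different rays of that cone, since varying the coefficient of $\mathbf a\mathbf a^\top$ in a maximizer changes $\mathbf p^\top\Sigma\mathbf p$ but not $\Sigma\mathbf q$.

By Theorem 2.2, applied in both directions, the two projected cones coincide. If all $F(\mathbf b_k\mathbf b_k^\top)$ were nonzero, then $F$ would have a unique minimizing corner in the second model and would be positive on its heavy generators. It would then vanish on at most one ray. Hence $h=\mathbf p^\top\mathbf b_k/\mathbf q^\top\mathbf b_k$ for some $k$.

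This holds for a dense set of $\mathbf p$, so every vertex of $\Pi$ is parallel to some $\mathbf b_k$. Each vertex comes from a corner $\Sigma$, and by the choice of $\mathbf q$, the space $H\cap\ker\Sigma$ has codimension one in $H$. As $\Sigma\succeq\Sigma_-$, that space is contained in $H_0$ and so equals $H_0$. Therefore $\dim H_0=m-2$ and $\Pi\perp H_0$.

In particular, $\Sigma_+\mathbf q\perp H_0$ for generic $\mathbf q\in H$, and thus for all $\mathbf q\in H$. Taking $\mathbf q\in H_0$ gives $\Sigma_+H_0=0$. So $\operatorname{rank}\mathbf A=\operatorname{rank}\Sigma_+\le2$, a contradiction. ∎

*Corollary 2.5:* Consider models $\mathbf x=\mathbf A\mathbf s+\boldsymbol\nu$, where $\mathbf A$ has rank $m$ and pairwise nonparallel columns, and $\boldsymbol\nu$ is independent centered Gaussian noise whose covariance is zero or positive definite. Let the sources be independent GSMs that are either all heavy with $m\ge2$, or all light and non-Gaussian with $m\ge3$. Two such models with the same angular law have the same number of sources and the same mixing matrix, up to scaling and permutation.

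*Proof:* Nonzero noise is a mixture of $m$ Gaussian sources. Their columns can be chosen to avoid any finite set of lines, by a generic rotation of a square root of the covariance. Theorem 2.4 then shows that each source column of either model is parallel to a source column of the other. ∎

For $m\ge3$, this covers identically distributed sources with any non-Gaussian GSM law.

### C. An Equivariant Batch Estimator

Let $\mathbf B$ have $n'$ nonzero columns, and let $Q$ be a probability measure on the standard simplex in $\mathbb R^{n'}$. Write $P_{\mathbf B,Q}$ for the angular law of the Gaussian mixture with covariance $\sum_kv_k\mathbf b_k\mathbf b_k^\top$, $v\sim Q$. Define
$$d(P,P')=\sup_{\mathbf p,\mathbf q}\big|(P-P')\{(\mathbf p^\top\mathbf x)(\mathbf q^\top\mathbf x)>0\}\big| .$$
For $m=2$, this compares the masses of all arcs, whereas the median condition compares only the two sides of each receptive field. We apply the minimum distance method [18].

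*Algorithm:* Given the empirical angular law $P_N$ of $N$ independent nonzero samples, choose $(\mathbf B_N,Q_N)$ that minimizes $d(P_N,P_{\mathbf B,Q})$ to within $1/N$. Return $\mathbf B_N$.

*Theorem 2.6:* The set of possible outputs is equivariant under invertible linear maps of the data. Let $\mathbf x=\mathbf A\mathbf s$ have $n\le n'$ independent GSM sources, with $m\geq 2$. Almost surely, for each heavy source, the angle between $\mathbb R\mathbf a_j$ and the nearest column line of $\mathbf B_N$ tends to zero. In particular, if all sources are heavy, the columns are pairwise nonparallel, and $n'=n$, then $\mathbf B_N\to\mathbf A$ up to scaling and permutation.

*Proof:* The distance $d$ and the fitted family are invariant under invertible linear maps, which gives equivariance. The true angular law $P$ belongs to the family. The sets defining $d$ form a Vapnik–Chervonenkis class, so almost surely $d(P_N,P)\to0$, and hence $d(P_{\mathbf B_N,Q_N},P)\to0$.

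Normalize the columns, absorbing their lengths into $Q_N$. By compactness, it suffices to show that each limit point $(\mathbf B,Q)$ has a column parallel to $\mathbf a_j$. Suppose not. Choose $\mathbf p,\mathbf q$ as in the proof of Theorem 2.4, with $\mathbf p$ orthogonal to no column of $\mathbf A$ or $\mathbf B$.

Along the subsequence, $P_{\mathbf B_N,Q_N}\to P_{\mathbf B,Q}$ weakly. The events $\{\mathbf q^\top\mathbf x/\mathbf p^\top\mathbf x>t\}$ occur in the definition of $d$. So this slope has the same law under $P$ and $P_{\mathbf B,Q}$. Theorem 2.2 now gives the same contradiction as in case 1 of Theorem 2.4. ∎

Gaussian noise is accommodated by fitting $m$ additional columns.

## III. Examples and Limits

*1) The Median Condition:* Take $m=2$, mixing angles $0,\pi/4,\pi/2$, and sources $s_1,\varepsilon s_2,s_3$, where the $s_j$ are independent standard Laplace variables. The receptive field of the angle $0$ is $[-\pi/4,\pi/8]$. We have $P(|s_3/s_1|\le t)=t/(1+t)$. So as $\varepsilon\to0$, the masses of $[-\pi/4,0]$ and $[0,\pi/8]$ tend to $1/4$ and $(2-\sqrt2)/4$. For small $\varepsilon>0$, the true angle is therefore not the median, and [1, Lemma 1.2] fails for $n=3$. Corollary 2.3 identifies all three angles for every $\varepsilon>0$.

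*2) The Source Class:* Two independent sources with density $\sqrt2/(\pi(1+s^4))$ have a standard Cauchy quotient [11]. Every orthogonal mixing matrix then gives the uniform angular law. These sources are symmetric, unimodal, heavy-tailed, and of finite variance. Thus no method that uses only directions can succeed under those assumptions alone, and the GSM hypothesis cannot simply be removed.

*3) Light Sources and Two Sensors:* Let $V$ take the values one and two. The covariances
$$\operatorname{diag}(V,1)\qquad\text{and}\qquad\operatorname{diag}(1,\tfrac12)+(V^{-1}-\tfrac12)\mathbf e_2\mathbf e_2^\top$$
are proportional, so their angular laws agree. The first model has a non-Gaussian source along $\mathbf e_1$. The second has one along $\mathbf e_2$, together with Gaussian sources along $(1,\pm1/\sqrt2)^\top$, and no column along $\mathbf e_1$. The rank condition in Theorem 2.4 is therefore sharp.

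When heavy and light sources occur together, Theorem 2.4 recovers the heavy columns, but we have not determined whether the light ones are always identifiable for $m\ge3$. Theorem 2.6 establishes consistency only, and we make no claim about its rate or computational cost.
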